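# A threshold for stable algorithms in sparse integer linear problems at large connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $M$ homogeneous linear equations in $N=\alpha M$ non-negative integer unknowns, with independent coefficients $0,\pm1$ and on average $c$ unknowns per equation. Colabrese, De Martino, Leuzzi and Marinari predicted a Van der Waals phase diagram for this ensemble and found numerically that it is hardest in the coexistence region. We prove a form of this link for large fixed $c$ and for *stable* algorithms, whose output changes in $o(N)$ coordinates when one equation is redrawn. Write $c/\alpha=\log c+\log\log c+\gamma$. The annealed coexistence region of the Boolean model ends at $\gamma=1-\log2+o(1)$. For fixed $\gamma<1-\log(1+1/L)$, a stable polynomial-time algorithm finds an exact solution in $\{0,\dots,L\}^N$ in which all but a fraction $(\log c)^{-1/2}$ of the unknowns equal $L$. For fixed $\gamma>1$, no stable algorithm finds a solution with a fraction $1/c$ of non-zero unknowns, although dense Boolean solutions exist down to $\alpha\approx\frac12\log_2c$. Thus the Boolean threshold for stable algorithms is the boundary of the coexistence region, up to $\log 2+o(1)$ in $\gamma$. As $L\to\infty$ the two bounds meet at $\gamma=1$.

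## 1. Introduction

Statistical mechanics suggests that a random combinatorial problem becomes hard when its solutions break into clusters or when their variables freeze [2, 3]. Part of this picture has been proved for algorithms that react mildly to small changes of the input, such as local rules and low-degree polynomials [4, 8]. Their threshold is known to leading order for independent sets in sparse random graphs [5, 6], and [7] locates it within a constant factor for random $k$-SAT. They also cannot reliably find isolated solutions of the binary perceptron [9]. To identify an algorithmic threshold with a particular line of a phase diagram, one also needs an algorithm that reaches the line.

For random integer programs such algorithms have been missing. Branch-and-bound is polynomial on several ensembles with a fixed number of constraints [10, 11]. With linearly many dense constraints, satisfiability and freezing were recently analysed in [12], which leaves algorithms open. Discrepancy methods balance sparse random systems up to an error that grows with the number of equations per variable [13]. The nearly exact balancings of [14, 15] are non-constructive and use many more variables per constraint.

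Colabrese, De Martino, Leuzzi and Marinari [1] introduced a sparse ensemble of homogeneous systems in non-negative integers. Their annealed and replica calculations give a dilute phase, in which almost all variables vanish, a dense phase, and a region where the two coexist. Experiments with an integer programming solver led them to associate this region with computational difficulty.

We prove such an association for the task of finding a dense solution, at large connectivity $c$. A stable polynomial-time algorithm finds nearly optimal Boolean solutions all the way to the boundary $\alpha\sim c/\log c$ of the coexistence region, including the second and third terms of its expansion. A bounded shift of the third term makes every stable algorithm fail. Dense solutions persist down to $\alpha\approx\frac12\log_2c$, so the gap between existence and stable construction is exponentially wide. The lower bound concerns stable algorithms only. We prove nothing about the running time of exact solvers.

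The main ingredient is the algorithm. A small set of variables of very low degree is kept in equilibrium and acts as a reservoir. It absorbs many more errors than it has variables, because each absorption is a step of a symmetric Markov chain and so does not deplete it.

Several ideas are borrowed. The preliminary balancing is the majority rule of [16, 17]. The elementary moves are tree-shaped rearrangements as in [18]. Setting aside a flexible structure for final corrections follows the absorption method [19], and the locality argument follows [20]. The lower bound combines the peeling picture of XORSAT [21, 22] with a resampling argument in the spirit of [8, 9].

Sec. 2 defines the model and states the results. Sec. 3 describes the typical solution space, and Sec. 4 proves the two theorems on algorithms.

## 2. The model

Let $M=\lfloor N/\alpha\rfloor$ and $p=c/N$. The entries of the $M\times N$ matrix $\xi$ are independent. Each equals $+1$ or $-1$ with probability $p/2$ apiece, and $0$ otherwise. We consider
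$$\sum_{j=1}^N\xi_{\mu j}n_j=0,\qquad \mu=1,\dots,M. \tag{1}$$
The Boolean model has $n_j\in\{0,1\}$, and more generally $n_j\in\{0,\dots,L\}$. The integer program of [1] maximises $\sum_jn_j$.

We write $|x|$ for the number of non-zero coordinates of $x$, and $e_\mu,e_j$ for unit vectors. The factor graph $G$ joins row $\mu$ to column $j$ when $\xi_{\mu j}\ne0$. Rows have mean degree $c$, and columns have mean degree $d=c/\alpha$. The relevant control parameter is
$$K=c\,d\,e^{-d},$$
the mean number of columns of degree two in a row. If $d=\log c+\log\log c+\gamma$, then $K\to e^{-\gamma}$ as $c\to\infty$. We always let $N\to\infty$ first, with $c,\alpha,L$ fixed, and "w.h.p." refers to this limit.

An algorithm is a map $\mathcal A(\xi,\omega)\in\mathbb R^N$, where $\omega$ is independent randomness. Let $\xi'$ be obtained from $\xi$ by redrawing one uniformly chosen row. In analogy with [23], put
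$$\operatorname{sens}(\mathcal A)=\mathbb E\,|\mathcal A(\xi,\omega)-\mathcal A(\xi',\omega)|.$$
We call $\mathcal A$ **stable** if $\operatorname{sens}(\mathcal A)=o(N)$.

Local rules of radius $o(\log N)$ are stable, since balls of this radius have expected size $N^{o(1)}$. Randomly rounded polynomials of degree $D=o(N)$ are stable too. Indeed, let $F(\xi)\in\mathbb R^N$ have degree at most $D$, with $\mathbb E\|F\|_2^2\le CN$. The orthogonal decomposition over rows gives $\mathbb E\|F(\xi)-F(\xi')\|_2^2\le2CDN/M$. With independent $U_j$ uniform in $[0,1]$, the output $(\lfloor F_j+U_j\rfloor)_j$ therefore has sensitivity at most $\mathbb E\|F(\xi)-F(\xi')\|_1=O(\sqrt{DN})$.

**Theorem 1.** *Fix an integer $L\ge1$ and a number $\gamma<1-\log(1+1/L)$. There is $c_0$ such that the following holds whenever $c\ge c_0$ and*
$$d\le\log c+\log\log c+\gamma.$$
*A stable polynomial-time algorithm always returns a solution $n\in\{0,\dots,L\}^N$ of (1), and w.h.p. at least $(1-(\log c)^{-1/2})N$ of its coordinates equal $L$.*

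**Theorem 2.** *Let $c\ge1$, $d>1$ and $K<1/e$. There is $\delta_0>0$ such that, for every stable algorithm, the probability that its output lies within Hamming distance $\delta_0N$ of a real solution $n$ of (1) with $|n|\ge N/c$ tends to zero.*

*In particular, this holds for fixed $\gamma>1$, large $c$ and $d\ge\log c+\log\log c+\gamma$.*

The annealed equation of state of the Boolean model, derived in [1], is
$$\alpha(r)=c\,\frac{1-I_1(cr)/I_0(cr)}{\log(1/r-1)},\qquad 0<r<\tfrac12. \tag{2}$$
Here $r$ is the fraction of active variables and $I_0,I_1$ are modified Bessel functions. For large $c$, the dilute solutions of (2) disappear at the spinodal $\alpha_+(c)=\max_{0<r\le1/4}\alpha(r)$. Let $h$ be the binary entropy in nats.

**Proposition 3.** *(a) As $c\to\infty$,*
$$c/\alpha_+(c)=\log c+\log\log c+1-\log2+o(1).$$
*For an absolute constant $C$ and large $c$, equation (2) has at least three roots whenever $C<\alpha<\alpha_+(c)$.*

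*(b) Let $c\ge1$ and $0<\rho<1$. If $h(\rho/2)+\alpha^{-1}\log(17\sqrt c)<\log2$, then w.h.p. (1) has a Boolean solution with $|n|\ge\rho N$.*

For $L=1$, the constant in Theorem 1 is exactly that of the spinodal. By (b), solutions of density $\rho(\varepsilon)>0$ exist for large $c$ once $\alpha\ge(\frac12+\varepsilon)\log_2c$. Their density can be taken close to $1$ when $\alpha/\log c$ is large. The Boolean picture at large $c$ is therefore as follows.

| Range | Phase diagram | Stable algorithms |
|---|---|---|
| $\gamma<1-\log2$ | no dilute branch | find nearly optimal solutions |
| $1-\log2\le\gamma\le1$ | edge of the coexistence region | not decided here |
| $\gamma>1$, $\alpha\ge(\frac12+\varepsilon)\log_2c$ | coexistence, dense solutions exist | cannot reach density $1/c$ |

For general non-negative integers we may take $L$ as large as we like. The threshold for stable algorithms is then $d=\log c+\log\log c+1+o(1)$.

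## 3. Averaging over the disorder

### 3.1. Dense solutions for $n_j=0,1$

Part (a) of Proposition 3 is proved in the Appendix. Part (b) is the pigeonhole argument of discrepancy theory [24]. It uses Kleitman's theorem [25]: a subset of $\{\pm1\}^N$ of diameter at most $2k<N$ has at most $\sum_{i\le k}\binom Ni$ elements.

*Proof of Proposition 3(b).* Let $\sigma\in\{\pm1\}^N$ be uniform. The matrix $\xi\operatorname{diag}(\sigma)$ has the same law as $\xi$. If $\xi\sigma'=\xi\sigma$, then the indicator of $\{j:\sigma_j\ne\sigma'_j\}$ lies in its kernel. Call $\sigma$ lonely if no such $\sigma'$ is at distance at least $\rho N$. It suffices to show that w.h.p. $\sigma$ is not lonely.

By the law of large numbers, $\|\xi\sigma\|_1\le2M\sqrt c$ w.h.p. The number of integer vectors obeying this bound is at most $(2e(1+2\sqrt c))^M\le(17\sqrt c)^M$. The lonely points with a given image form a set of diameter less than $\rho N$. Hence $\sigma$ is lonely with probability at most
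$$o(1)+2^{-N}(17\sqrt c)^Me^{Nh(\rho/2)+o(N)}=o(1).\qquad\square$$

### 3.2. The typical factor graph

**Lemma 4.** *Let $c\ge1$ and $\Lambda=1+1/\alpha$, and fix an integer $\ell\ge1$. W.h.p.:*

*(a) every subgraph of $G$ with $1\le v\le(12\Lambda c)^{-\ell-1}N$ vertices has fewer than $(1+1/\ell)v$ edges;*

*(b) any $k$ vertices have at most $2\Lambda c\sqrt{kN}$ neighbours;*

*(c) all degrees are at most $\log N$, and at most $\log N$ cycles have length at most $\ell$.*

*Proof.* For (a), put $u=\lceil(1+1/\ell)v\rceil$. The expected number of subgraphs with $v$ vertices and $u$ edges is at most
$$\Big(\frac{e\Lambda N}{v}\Big)^v\Big(\frac{2cv}{N}\Big)^u\le\Big[2e\Lambda c\Big(\frac{2cv}N\Big)^{1/\ell}\Big]^v.$$
The bracket is below $1/2$ in the stated range and tends to zero for fixed $v$. So the sum over $v$ is $o(1)$.

By the law of large numbers, the squared degrees sum to at most $(2\Lambda c)^2N$ w.h.p. Cauchy–Schwarz then gives (b). Part (c) follows from binomial tail bounds and the bounded expected number of short cycles. $\square$

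### 3.3. The quenched case: frozen variables

In this subsection $c\ge1$, $d>1$ and $K<1/e$. Start from a set $T$ of rows, declared *open*. Whenever a column has exactly one row that is not open, open that row. Let $\langle T\rangle$ be the final set, which does not depend on the order of the steps.

**Lemma 5.** *There is $\varepsilon>0$ such that w.h.p., for every $T$ with $|T|\le\varepsilon N$, at most $(1/c-\varepsilon)N$ columns have all their rows in $\langle T\rangle$.*

*Proof.* Fix $T$ and list the rows one at a time, starting with $T$. Afterwards, if some column has exactly one unlisted row, take the first such column and list that row. Otherwise list the first unlisted row. The list begins with $\langle T\rangle$. Call a column *ripe* when at most one of its rows is unlisted.

We expose $G$ as in [26]. First reveal the column degrees. When a row is listed, reveal which columns contain it. When a column becomes ripe, reveal its remaining row. The next row is always determined by what has been revealed. The unlisted rows of the unripe columns remain independent uniform subsets of known sizes. So the times at which the columns ripen have the same joint law as for a fixed ordering of the rows.

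At time $i=\lfloor N/c\rfloor<M$, the number $Y$ of ripe columns is therefore binomial, with $N$ trials and success probability
$$\mathbb P\big(\mathrm{Bin}(M-i,p)\le1\big)\longrightarrow de^{1-d}=eK/c.$$
Fix $\theta\in(eK,1)$. Then $\mathbb P(Y>\theta N/c)\le e^{-\kappa N}$ for some $\kappa>0$. Choose $\varepsilon<(1-\theta)/c$ so small that there are at most $e^{\kappa N/2}$ sets $T$. W.h.p., $Y\le\theta N/c$ for all of them.

If $|\langle T\rangle|\ge i$, then each of the first $i$ rows that is not in $T$ was listed by a different ripe column. This gives $Y\ge i-\varepsilon N>\theta N/c$, a contradiction. Hence $\langle T\rangle$ is listed by time $i$, and all the columns in the statement are counted by $Y$. $\square$

Let $S_\delta(\xi)$ be the union of the supports of all real vectors $x$ with $\xi x=0$ and $|x|\le\delta N$.

**Lemma 6.** *There is $\delta>0$ such that $|S_\delta(\xi)|\le(1/c-\varepsilon)N$ w.h.p.*

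*Proof.* Choose $\ell$ with $2\Lambda/\ell<\varepsilon$. Then choose $\delta$ with $\delta+2\Lambda c\sqrt\delta\le(12\Lambda c)^{-\ell-1}$, and assume the conclusions of Lemma 4.

Enumerate the supports in question as $D_1,D_2,\dots$. No row meets a $D_i$ in exactly one column. Let $U_i$ be the set of rows that meet $D_i$ but no earlier support. Let $H_i$ be the subgraph induced by $U_i$ and its neighbours in $D_i$. The graphs $H_i$ are vertex-disjoint, and Lemma 4(a) applies to each of them, by (b).

A component of $H_i$ with $v$ vertices becomes a tree after fewer than $v/\ell+1$ edges are deleted. This is at most $2v/\ell$ if $v\ge\ell$. Among the smaller components, at most $\log N$ contain a cycle. Let $T$ consist of the row endpoints of all deleted edges. Then
$$|T|\le2\Lambda N/\ell+2\log N\le\varepsilon N,$$
and each $H_i-T$ is a forest.

We claim that $U_i\subset\langle T\rangle$ for every $i$. Suppose this first fails at $i$, and put $W=U_i\setminus\langle T\rangle$. The set $W$ and its neighbours in $D_i$ span a forest in which every row has degree at least two. This forest has a leaf, which must be a column. That column has exactly one row outside $\langle T\rangle$, which is impossible.

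So every column of $S_\delta$ has all its rows in $\langle T\rangle$, and Lemma 5 applies. $\square$

The difference of two solutions is a kernel vector. Thus, around *every* solution, all variables outside one small set are frozen against changes of at most $\delta N$ coordinates. The lemmas use only $M/N\to1/\alpha$, so they remain valid after a fixed number of rows is deleted.

## 4. Solving single instances

### 4.1. Failure of stable algorithms

*Proof of Theorem 2.* Take $\varepsilon,\delta$ from Lemma 6 and put $\delta_0=\delta/3$. Let $P$ be the probability of success. Fix $k$, and obtain $\tilde\xi$ by redrawing $k$ distinct random rows of $\xi$. Let $\xi^-$ consist of the common rows, and put $S=S_\delta(\xi^-)$.

Given $\omega$, the chosen row indices and $\xi^-$, the runs on $\xi$ and $\tilde\xi$ are independent and identically distributed. So both succeed with probability at least $P^2$. By the triangle and Markov inequalities, their outputs are within distance $\delta_0N$ except with probability $k\operatorname{sens}(\mathcal A)/(\delta_0N)$.

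Suppose both succeed and the outputs are this close. Let $n$ and $\tilde n$ be solutions witnessing success, with $n$ chosen as a function of $(\xi,\omega)$. Then $\xi^-(n-\tilde n)=0$ and $|n-\tilde n|\le\delta N$. Hence $n=\tilde n$ outside $S$. Consequently, every new row $a$ that vanishes on $S$ satisfies $a\cdot n=0$.

However, the new rows are independent of $(n,S)$. When $|S|\le(1/c-\varepsilon)N$, the vector $n$ has at least $\varepsilon N$ non-zero coordinates outside $S$. A new row then vanishes on $S$ and has $a\cdot n\ne0$ with probability at least
$$(1-p)^{N/c}\cdot\tfrac12\big(1-(1-p)^{\varepsilon N}\big)\ge\chi:=\tfrac16(1-e^{-c\varepsilon})$$
for large $N$. The factor $\frac12$ comes from the sign of one entry. Therefore
$$P^2\le(1-\chi)^k+\frac{k\operatorname{sens}(\mathcal A)}{\delta_0N}+o(1).$$
Let $N\to\infty$ and then $k\to\infty$. The last assertion of the theorem follows because $de^{-d}$ decreases for $d>1$. $\square$

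### 4.2. The algorithm for $n_j=0,\dots,L$

The rest of this section proves Theorem 1. Raising $\gamma$ strengthens the claim, so assume $\gamma>0$. We may also assume $d=\log c+\log\log c+\gamma$. For smaller $d$, append independent random rows. This only restricts the solutions and multiplies the sensitivity by at most a constant.

From now on $c$ is large in terms of $L$ and $\gamma$. Put
$$q=\frac L{L+1},\qquad s=\big\lfloor\tfrac12\log d\big\rfloor,\qquad \ell=4s+6,$$
and let $m$ be the odd integer in $[d,d+2)$. The assumption on $\gamma$ says that $eKq$ tends to a limit larger than $1$. Also $K\le1$. Hence, for some $\tau=\tau(L,\gamma)>0$,
$$d^{3\tau}\le(eKq)^s\le(eK)^s\le\sqrt d. \tag{3}$$

Columns are classified by degree:

- *light* columns have degree between $1$ and $s$;
- *helpers* have degree $s+1$;
- *balancing* columns have degree $m$;
- all other columns form the *bulk*.

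Each helper picks one of its rows uniformly at random as its *owner*. Its other $s$ rows are its *targets*. A fair coin declares it *regular* or *spare*. Every column also receives a uniform time in $[0,1]$. All random choices in Steps 1–3 below are made from independent marks attached to the columns.

The *light graph* is the subgraph of $G$ spanned by the rows and the light columns. A row $\nu$ is a **portal** if there is a vector $v\in\{0,\pm1\}^N$ such that

- $\xi v=e_\nu$ and $|v|\le s$;
- $v$ is supported on light columns within distance $2s$ of $\nu$ in the light graph.

Let $v_\nu$ be the lexicographically first such vector. If all targets of a helper $j$ with owner $\mu$ are portals, define
$$w_j=e_j-\sum_{\nu\text{ target of }j}\xi_{\nu j}v_\nu,\qquad\text{so that}\qquad \xi w_j=\xi_{\mu j}e_\mu. \tag{4}$$
Adding $w_j$ therefore affects only the owner's equation. The helper is *usable* at $n$ if $w_j$ is defined and $n+w_j\in\{0,\dots,L\}^N$.

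Throughout, $b=\xi n$ denotes the current residual, and $\operatorname{sgn}0=1$.

**Step 1.** Set the bulk variables to $L$. Draw the light variables independently and uniformly from $\{0,\dots,L\}$. Set all other variables to $0$.

**Step 2.** Visit the balancing columns in time order. Set $n_j=1$ if $\sum_\mu\xi_{\mu j}\operatorname{sgn}b_\mu<0$.

**Step 3.** Visit the regular helpers in time order. If $j$ has owner $\mu$ and $\xi_{\mu j}b_\mu<0$, *try* it: add $w_j$ to $n$ if $j$ is usable.

After Step 3, call a row $\mu$ **bad** if $b_\mu\ne0$, or if for some sign it owns fewer than $L$ usable spare helpers $j$ whose entry $\xi_{\mu j}$ has that sign.

A set of vertices is *closed* if it contains every non-backtracking walk of length at most $\ell$ whose two ends belong to it. Intersections of closed sets are closed, so every set has a closure.

A *probe* consists of a uniform row together with a random set that contains each column independently with probability $p$. Probes serve only to make the algorithm stable. Put $k_0=\lceil2\log N/\log\log N\rceil$ and $R=3\ell k_0$, so that $R=o(\log N)$.

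**Step 4.** Draw $J$ uniformly from $\{1,\dots,\lfloor\sqrt N\rfloor\}$, and draw $J$ independent probes. Let $X_0$ consist of the bad rows and all vertices within distance $R$ of these probes. Let $X$ be its closure. Set to zero every variable that occurs in a row of $X$. Then, for each row $\mu$ with $b_\mu\ne0$, add the vectors $w_j$ of its first $|b_\mu|$ spare helpers that were usable after Step 3 and satisfy $\xi_{\mu j}b_\mu<0$.

Since $s$ and $\ell$ do not depend on $N$, every step takes polynomial time.

### 4.3. Counting portals

**Lemma 7.** *W.h.p. there are at least $(eK)^sM/(10s^{3/2}d)$ portals.*

*Proof.* The empirical law of bounded neighbourhoods of rows converges in probability to that of a branching process. In this process each row has $\mathrm{Po}(c)$ child columns, and each column has $\mathrm{Po}(d)$ child rows.

Consider finite subtrees that contain exactly one child of each of their rows and all children of each of their columns. The *cost* of a vertex is the least number of columns in such a subtree rooted at it, or $\infty$ if there is none.

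A row of cost at most $s$ is a portal. Indeed, the columns of its subtree have degree at most $s$, and each non-root row of the subtree meets exactly two of them. Signs can thus be chosen from the root downwards so that $\xi v$ is the unit vector at the root.

Let $\pi_k$ be the probability that a row has cost $k$. Its numbers of child columns of costs $1,2,\dots$ are independent Poisson variables, with means $\lambda_1,\lambda_2,\dots$. Then
$$d\sum_k\lambda_kx^k=Kx\exp\Big(d\sum_k\pi_kx^k\Big),\qquad \pi_k=e^{-\lambda_1-\dots-\lambda_{k-1}}(1-e^{-\lambda_k}). \tag{5}$$
Define $a_k$ by the first identity with both $\lambda_k$ and $\pi_k$ replaced by $a_k$. Lagrange inversion gives $a_k=K^kk^{k-1}/(k!\,d)$, and Stirling's bounds give
$$\frac{(eK)^k}{e\,k^{3/2}d}\le a_k\le\frac{(eK)^k}{d}.$$
By (3), $\eta:=a_1+\dots+a_s\le s/\sqrt d$.

By (5), $\lambda_k$ is a polynomial in $\pi_1,\dots,\pi_{k-1}$ with non-negative coefficients, and the indices in each monomial sum to $k-1$. Moreover $\lambda_ke^{-\lambda_1-\dots-\lambda_k}\le\pi_k\le\lambda_k$. Induction therefore yields
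$$e^{-\eta k}a_k\le\pi_k\le\lambda_k\le a_k\qquad(k\le s).$$
Since $\eta s\to0$ as $c\to\infty$, we get $\pi_s\ge a_s/2$, which proves the lemma. $\square$

### 4.4. Locality

**Lemma 8.** *W.h.p. the following holds for every vertex $x$. Its value after Step 3 ($n_x$ or $b_x$), and whether it is a bad row, are the same as when Steps 1–3 are run on the marked subgraph induced by the ball of radius $R$ around $x$.*

*Proof.* A *chain* is a sequence of columns with increasing times in which consecutive members are within distance $\ell$. We first show that w.h.p. the two ends of every chain are within distance $\ell k_0$.

Take a shortest chain with given ends. Its non-consecutive members are at distance more than $\ell$. If it has more than $k_0$ members, the first $k_0$ lie in a subtree of $G$ with at most $\ell k_0$ vertices. Their set determines their order up to reversal.

By Cayley's formula, the expected number of such subtrees is at most $NC^{k_0}$, where $C$ does not depend on $N$. Each has at most $2^{\ell k_0}$ subsets. The times are independent of $G$, and are monotone in a prescribed order with probability $2/k_0!$. The claim follows because $N(2^\ell C)^{k_0}/k_0!\to0$.

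An operation of Step 2 or 3 reads and changes only data within distance $\ell/2$ of its column. A discrepancy between the run on $G$ and the run on the ball starts near the boundary of the ball. Within one step it can spread only along a chain. Each of the two steps thus moves it inwards by at most $\ell k_0+O(\ell)$. Badness depends on data within distance $\ell$. Since $R=3\ell k_0$, the centre is unaffected. $\square$

The ball of radius $R$ around a given vertex is dominated by a branching process with offspring law $\mathrm{Bin}(N,p)$. Its size therefore has second moment $N^{o(1)}$.

### 4.5. The reservoir stays in equilibrium

**Lemma 9.** *W.h.p. at most $e^{-d^2}N$ rows are bad.*

*Proof.* Fix a row $\mu$. We bound the probability that it is bad, and then prove concentration.

*Steps 1 and 2.* Outside an event of probability $e^{-\Omega(c^{1/3})}$, the row has degree at most $2c$ and satisfies $|b_\mu|\le c^{2/3}$ after Step 1. The number of its balancing columns is binomial with mean of order $c/\sqrt d$. We may therefore also assume that it has at least $c^{3/4}$ of them.

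Condition on the supports of all columns and on Step 1. The signs of a balancing column are independent of everything that precedes its visit. Let
$$\beta=\binom{m-1}{(m-1)/2}2^{-(m-1)}\ge\frac1{2\sqrt m}$$
be the probability that $m-1$ random signs sum to zero. If $b_\mu\ne0$, a visit to a column of $\mu$ lowers $|b_\mu|$ by one with probability $(1+\beta)/4$. It raises $|b_\mu|$ by one with probability $(1-\beta)/4$.

Put $V=e^{\beta|b_\mu|}$. Since $\cosh\beta-\beta\sinh\beta\le1-\beta^2/2$, we obtain
$$\mathbb E[V_{\rm new}\mid\text{past}]\le(1-\beta^2/4)V+2.$$
This also holds when $b_\mu=0$. At the end of Step 2,
$$\mathbb EV\le\exp(\beta c^{2/3}-\beta^2c^{3/4}/4)+8/\beta^2\le36m.$$
By Markov's inequality, and including the exceptional events,
$$\mathbb P(|b_\mu|>d^3\text{ after Step 2})\le e^{-2d^2}. \tag{6}$$

*Stationarity.* Now condition instead on the following data: all non-helper columns, the set of helpers, their owners, their entries in the owner rows, the coins and the times. The portals and the vectors $v_\nu$ are then fixed. Assume that the bound of Lemma 7 holds and that the light graph has degrees at most $\log N$.

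Let $z$ be the vector of light variables. Call a pair $(\nu,a)$, with $a=\pm1$, *available* if $\nu$ is a portal and all coordinates of $z-av_\nu$ lie in $\{0,\dots,L\}$. Put $y=d^{2\tau-1}$, and call $z$ *good* if at least $2yM$ pairs are available.

For uniform $z$, each pair at a portal is available with probability at least $q^s$. By Lemma 7 and (3), the expected number of available pairs is at least $4yM$. One coordinate of $z$ affects at most $(\log N)^{2s+1}$ portals. McDiarmid's inequality gives
$$\mathbb P(z\text{ is not good})\le\exp(-N^{1-o(1)})\qquad\text{for uniform }z. \tag{7}$$

Reveal the signed targets of a helper only when it is tried. Given the past, they form a uniform $s$-set of rows avoiding the owner, with independent uniform signs.

Compare this with an ideal process in which the proposals are independent uniform signed $s$-sets of all rows. In that process $z$ moves to $z-\sum_ia_iv_{\nu_i}$ if all the $\nu_i$ are portals and the result lies in the box. Otherwise $z$ stays. Reversing all signs reverses the move, so the transition matrix is symmetric. Hence $z$ is exactly uniform after every number of ideal steps.

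Extend the real sequence of proposals to length $N$ by ideal ones. The joint law of the initial $z$ and these proposals has density at most $(1-s/M)^{-N}=O(1)$ with respect to the ideal law. The adaptive choice of which helper to try enters only through the excluded owner. By (7) and a union bound, w.h.p. $z$ is good throughout Step 3.

*Absorption.* A helper is usable if its signed targets are available and their vectors $v_\nu$ have disjoint supports. Each target rules out only $N^{o(1)}$ choices for the others. So, when $z$ is good, an unrevealed helper is usable with conditional probability at least $y^s/2$.

Fix a sign and a value of the coin. The number of helpers of this kind owned by $\mu$ is binomial, with limiting mean $Kd^{s-1}/(4(s+1)!)$. Thinning it with probability $y^s/2$ gives a binomial variable with limiting mean
$$\frac{K\,d^{2\tau s-1}}{8(s+1)!}\ge2d^5,$$
because $(s+1)!\le d^{\tau s}$ and $s\to\infty$ with $c$. This variable is smaller than $d^3$ with probability at most $e^{-d^4}$.

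By (4), during Step 3 the value $b_\mu$ changes only through the helpers of $\mu$. Each success moves it one unit towards zero, and all regular helpers of the right sign are tried until it gets there. The targets of the spare helpers are still unrevealed at the end of Step 3. Comparing successes with independent trials for each of the four kinds of helper, and using (6) and $L\le d^3$, we get
$$\mathbb P(\mu\text{ is bad})\le e^{-2d^2}+4e^{-d^4}+o(1).$$

*Concentration.* Let $Z$ count the rows that are bad when Steps 1–3 are run on their own balls of radius $R$. By Lemma 8, $Z$ equals the number of bad rows w.h.p. Hence $\mathbb EZ\le2e^{-2d^2}N$ for large $N$.

Redrawing one marked column changes only the terms of $Z$ within distance $R$ of that column, in the old or the new graph. The Efron–Stein inequality gives $\operatorname{Var}Z\le N^{1+o(1)}$. Chebyshev's inequality completes the proof. $\square$

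### 4.6. Exactness and density

**Lemma 10.** *Step 4 is always well defined and returns a solution in $\{0,\dots,L\}^N$. W.h.p. at least $(1-(\log c)^{-1/2})N$ of its coordinates equal $L$.*

*Proof.* Call the rows in $X$ *dead*. Once their variables are set to zero, they are satisfied. Any other row $\mu$ is not bad, so it was satisfied after Step 3.

At most one column of $\mu$ meets a dead row. Two such columns would give a non-backtracking walk of length four from $X$ to $X$ through $\mu$. Thus $|b_\mu|\le L$ after the variables are set to zero, and $\mu$ has enough spare helpers.

Suppose $b_\mu\ne0$. Let $j_0$ be the column responsible, and let $\nu_0$ be a dead row containing it. Let $j$ be a helper chosen for $\mu$. Then $j\ne j_0$, because spare helpers had value zero. Every column $k$ in the support of $w_j$ is the end of a non-backtracking walk
$$\nu_0,\ j_0,\ \mu,\ j,\ \dots,\ k \tag{8}$$
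of length at most $2s+3$, in which all columns after $j$ are light. To obtain it when $k\ne j$, go from $j$ to the relevant target and then follow a shortest path in the light graph.

Suppose $k$ meets a dead row. Extend (8) to that row, or stop one step early if it is the row preceding $k$. This gives a non-backtracking walk from $X$ to $X$ through $\mu$, contradicting $\mu\notin X$. So no coordinate in the support of $w_j$ was set to zero.

Suppose next that two chosen helpers $j\ne j'$ have a common column $k$ in the supports of $w_j$ and $w_{j'}$. Follow the walk (8) for $j$, then the walk for $j'$ backwards, and cancel their longest common final segment. This segment contains neither $j$ nor $j'$, since each is the last helper on its walk. What remains is a non-backtracking walk of length at most $4s+6=\ell$ from $X$ to $X$ through $\mu$. This is again a contradiction.

The chosen vectors thus have disjoint supports, and each is still usable. Adding them keeps $n$ in the box and, by (4), makes $b=0$.

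It remains to bound $|X|$. The balls around the probes have expected total size $N^{1/2+o(1)}$. By Lemma 9, $x:=|X_0|\le2e^{-d^2}N$ w.h.p.

If the current set is not closed, follow an offending walk from the moment it leaves the set until it first returns to the set or meets itself. Add this portion. It contributes at most $\ell$ new vertices, and one more new edge than new vertices. After $3x$ such additions we would have a subgraph with $v\le4\ell x$ vertices and at least
$$v+2x\ge\Big(1+\frac1{2\ell}\Big)v$$
edges. Lemma 4(a), with parameter $2\ell$, excludes this, because $(24c)^{-2\ell-1}=e^{-O(d\log d)}$ is much larger than $8\ell e^{-d^2}$. Hence $|X|\le8\ell e^{-d^2}N$ w.h.p.

By Lemma 4(b), the fraction of variables set to zero in Step 4 is at most $4c\sqrt{8\ell e^{-d^2}}=o(d^{-1/2})$. The limiting fraction of non-bulk columns is at most
$$\mathbb P(\mathrm{Po}(d)\le s+1)+\mathbb P(\mathrm{Po}(d)=m)\le\frac1{2\sqrt d}.$$
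All remaining variables equal $L$, and $d\ge\log c$. $\square$

### 4.7. Stability

Run the algorithm on $\xi$ and $\xi'$ with the same randomness, and use primes for the second run. Let $\mu$ be the redrawn row. Together with its new support, it has the law of a probe, and it is independent of $(\xi,\omega)$. Let $Y$ be the set of vertices within distance $R$ of this probe in $G$. Then $\mathbb E|Y|=N^{o(1)}$.

A vertex outside $Y$ has the same marked ball of radius $R$ in $G$ and $G'$. By Lemma 8, w.h.p. the two states after Step 3 agree outside $Y$, and $X_0'\subset X_0\cup Y$.

Let $X^+$ be the closure of $X_0\cup Y$ in $G$. It is also closed in $G'$. Indeed, a walk in $G'$ of length at most $\ell$ either avoids $\mu$, and is then a walk in $G$, or lies in $Y$. Therefore $X'\subset X^+$ w.h.p.

The set $X^+$ is what the first run would produce with $J+1$ probes instead of $J$. These closures increase with the number of probes and have at most $N+M$ vertices. Since $J$ is uniform, telescoping gives
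$$\mathbb E|X^+\setminus X|\le\frac{N+M}{\lfloor\sqrt N\rfloor}.$$
Thus $\mathbb E|X'\setminus X|=o(N)$. The pair $(\xi,\xi')$ is exchangeable, so also $\mathbb E|X\triangle X'|=o(N)$.

The final value of a variable is determined by the marked graph, the state after Step 3 and the set $X$, all within distance $2\ell$ of it. So the two outputs can differ only within distance $2\ell$ of $Y\cup(X\triangle X')$. Applying Lemma 4(b) $2\ell$ times shows that this region has $o(N)$ vertices in probability. The Hamming distance is at most $N$, so its expectation is $o(N)$.

Together with Lemma 10, this proves Theorem 1. $\square$

## Conclusions

At large connectivity, the boundary of the coexistence region of [1] marks the limit of stable algorithms, up to a bounded shift in $c/\alpha$. The mechanism is visible in (3) and (5). A row carries about $(eK)^k/d$ repair trees with $k$ variables, and each tree fits in the box with probability $q^k$. When $eKq>1$, these trees form a reservoir that absorbs the errors of the system. When $eK<1$, even trees with real coefficients are too rare, and every solution is frozen outside a small set.

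For fixed $L$ we have not determined the constant between $1-\log(1+1/L)$ and $1$. A reservoir with a non-uniform equilibrium law may improve the lower value. Theorem 1 also requires $c$ to be large, so it does not cover the small connectivities simulated in [1].

Stability cannot be dropped from Theorem 2 for unbounded integers. Linear programming finds a non-negative rational solution of maximal support, and it can be scaled to an integer solution, possibly with very large entries. For Boolean variables we know of no polynomial-time algorithm that finds dense solutions when $\gamma>1$.

## Appendix: Asymptotics of the Bessel ratio

We prove Proposition 3(a). The ratio $B(x)=I_1(x)/I_0(x)$ increases from $0$ to $1$. It satisfies $B(x)=x/2+O(x^3)$ near zero and $1-B(x)\le C_1/x$ for an absolute constant $C_1$ [27].

Put $t=\log c$ and $x=cr$. By (2), $c/\alpha_+$ is the minimum over $0<x\le c/4$ of
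$$\Phi(x)=\frac{\log(c/x-1)}{1-B(x)}.$$
Direct expansion gives $\Phi(2/t)=t+\log t+1-\log2+o(1)$. For the lower bound there are three ranges.

- If $x\le t^{-1/2}$, then $\Phi(x)\ge t+\log(1/x)+tx/2-o(1)$ uniformly. The minimum of $\log(1/x)+tx/2$ is $\log t+1-\log2$.
- If $t^{-1/2}\le x\le t^2$, then $\Phi(x)\ge(t-2\log t-1)(1+B(t^{-1/2}))\ge t+\sqrt t/3$ for large $t$.
- If $t^2\le x\le c/4$, then $\Phi(x)\ge t^2(\log3)/C_1$.

This proves the expansion. Finally, $\alpha(r)\to0$ as $r\to0$, $\alpha(1/4)\le4C_1/\log3$, and $\alpha(r)\to\infty$ as $r\to\frac12$. Every value strictly between $4C_1/\log3$ and $\alpha_+$ is therefore taken at least three times. $\square$
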